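\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\pt}[1]{\frac{\partial #1}{\partial t}}
\newcommand{\px}[1]{\frac{\partial #1}{\partial x}}
\newcommand{\pxi}[1]{\frac{\partial #1}{\partial \xi}}
\newcommand{\ps}[1]{\frac{\partial #1}{\partial s}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
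\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\range}{ran}

\title{A short proof of the Hu--Olive--Xin formula for the minimal control time of some 1D first-order linear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hu, Olive and Xin recently found the minimal null control time of one-dimensional first-order linear hyperbolic systems with $m$ negative and $p$ positive distinct speeds, controlled from one side, when $2 \leq m \leq p$ and the leading $(m-1)\times(m-1)$ block of the boundary coupling matrix is invertible.
We give a short proof of their formula, valid for any choice of the backstepping kernel.
Apart from the backstepping transformation, which is needed to state the formula, it uses only Gaussian elimination, the Titchmarsh convolution theorem and the Fredholm alternative.
\end{abstract}

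\vspace{0.2cm}
\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05; 45D05

\tableofcontents

\section{Introduction and main results}

\subsection{Problem description}

\paragraph{General framework.}

This article deals with the boundary control system
\begin{equation}\label{syst}
\begin{dcases}
\pt{y}(t,x)+\Lambda(x) \px{y}(t,x)=M(x) y(t,x), \\
y_-(t,1)=u(t), \quad y_+(t,0)=Qy_-(t,0), \\
y(0,x)=y^0(x),
\end{dcases}
\quad (t,x) \in (0,T)\times(0,1).
\end{equation}
The state $y=(y_-,y_+)$ has values in $\R^m \times \R^p$, the control $u$ has values in $\R^m$, and we put $n=m+p$.
Throughout, $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is Lipschitz continuous and
\begin{equation}\label{speeds}
\lambda_1(x)<\cdots<\lambda_m(x)<0<\lambda_{m+1}(x)<\cdots<\lambda_{m+p}(x), \quad x \in [0,1].
\end{equation}
The internal coupling matrix $M$ belongs to $L^\infty(0,1)^{n \times n}$, and the boundary coupling matrix $Q \in \R^{p \times m}$ is constant.

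Solutions are understood along the characteristics.
Each pair $(y^0,u) \in L^2(0,1)^n \times L^2(0,T)^m$ produces exactly one solution in $C^0([0,T];L^2(0,1)^n) \cap C^0([0,1];L^2(0,T)^n)$, see \cite[Theorem 2.2]{HO22}.

\paragraph{Control problems.}

\begin{definition}
An initial state $y^0 \in L^2(0,1)^n$ is null controllable in time $T$ if some $u \in L^2(0,T)^m$ gives $y(T,\cdot)=0$.
The system is null controllable in time $T$ if all its initial states are.
The infimum of such times $T$ is called the minimal control time and is written $\Tinf$.
\end{definition}

A state that is null controllable in time $T$ is so at all later times, as one sees by extending the control by zero.
The time $\Tinf$ will be expressed through the travel times
$$
\phi_i(x)=\int_0^x \frac{d\xi}{|\lambda_i(\xi)|}, \qquad T_i=\phi_i(1), \qquad 1 \leq i \leq n.
$$
Each $\phi_i$ is a $C^1$ diffeomorphism from $[0,1]$ onto $[0,T_i]$, and \eqref{speeds} gives
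\begin{equation}\label{order}
T_1<\cdots<T_m, \qquad T_{m+1}>\cdots>T_{m+p}.
\end{equation}

\subsection{Literature}

Russell \cite{Rus78} proved that $\Tinf \leq T_{m+1}+T_m$, and Weck \cite{Wec82} computed $\Tinf$ for $M=0$.
Later results are conveniently stated with the canonical form of $Q$ from \cite[Section 1.2]{HO22}.
Gaussian elimination provides a unit lower triangular matrix $L \in \R^{p \times p}$ and an invertible upper triangular matrix $U \in \R^{m \times m}$ such that
\begin{equation}\label{LQU}
Q^c=LQU
\end{equation}
has entries in $\ens{0,1}$, with no two $1$'s in a common row or column.
The matrix $Q^c$ depends only on $Q$.
Its $1$'s are located at $(r_k,c_k)$, $1 \leq k \leq \rank Q$, where $r_1<r_2<\cdots$.

For general $M$ we refer to the survey \cite{HO26} and mention only the results closest to our subject.
\begin{itemize}
\item
Coron and Nguyen \cite{CN19,CN21} showed that $\Tinf \leq \max_{1 \leq k \leq m} (T_{m+k}+T_k)$ if $m \leq p$ and the leading principal minors of $Q$ of orders $1,\ldots,m-1$ are nonzero.

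\item
Hu and Olive determined $\Tinf$ when $\rank Q=p$ \cite{HO21a} and when $m=1$ \cite{HO21b}.
They also found its extreme values as $M$ varies \cite{HO22}.

\item
Hu, Olive and Xin \cite{HOX26} determined $\Tinf$ under the assumption
\begin{equation}\label{hyp}
2 \leq m \leq p \quad \text{ and } \quad \det (q_{ij})_{1 \leq i,j \leq m-1} \neq 0.
\end{equation}
\end{itemize}

The proof in \cite{HOX26} starts with the backstepping transformation and then combines six results:
\begin{enumerate}[(i),noitemsep]
\item the independence of $\Tinf$ from the coupling left in the equations of $y_-$ \cite[Theorem 7.1]{HO22};
\item the equivalence with a system whose boundary coupling matrix is $Q^c$ \cite[Proposition 4.1]{HO22};
\item the existence of a backstepping kernel with special boundary values \cite[Theorem 3.1]{HOX26};
\item the value of $\Tinf$ for $m=1$ \cite[Theorem 5.1]{HO21b};
\item the value of $\Tinf$ for $\rank Q=p$ \cite{HO21a,HO22};
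\item the comparison with the system without internal coupling \cite[Theorem 5.1]{HO22}.
\end{enumerate}
Items (i) and (v) rest on compactness-uniqueness arguments for the adjoint system.
Our purpose is to give a direct proof, which uses none of these six results and no adjoint system.

\subsection{Main result and comments}

Under \eqref{hyp}, the rank of $Q$ is $m-1$ or $m$.
In the first case we set $r_m=p+1$ and discard every term containing $T_{m+r_m}$.
Maxima over an empty set of indices are discarded as well.
We shall prove \cite[Theorem 1.3]{HOX26} in the following form.

\begin{theorem}\label{main thm}
Assume \eqref{hyp}.
Then the minimal control time of system \eqref{syst} is
$$\Tinf=\max\ens{\tau^1,\tau^2},$$
with
$$
\tau^1=\max_{1 \leq k \leq m-1} \left(T_{m+k}+T_{c_k}\right),
\qquad
\tau^2=\max\ens{\max_{m \leq k<r_m} \left(T_{m+k}^{I_{m+k}}+T_m\right), \quad T_{m+r_m}+T_m}.
$$
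Here $T_{m+k}^{I_{m+k}}=\int_{I_{m+k}} d\xi/\lambda_{m+k}(\xi)$, and the intervals $I_{m+k} \subset (0,1)$ are those of Definition \ref{def I} below, built from any solution to the kernel equations \eqref{kern} and any factorization \eqref{LQU}.
\end{theorem}

For the special kernel used in \cite{HOX26}, these intervals are exactly the ones of that paper (Remark \ref{rmk same}).

The idea of the proof is to take $v=y_-(\cdot,0)$ as the unknown instead of $u$.
The initial and final conditions then become convolution equations for $v$, and the final one is solved explicitly by a Schur complement.
Up to a triangular change of unknown and a compact operator, what remains is to prescribe each $v_j$ on an initial window $(0,T_j)$ while making it vanish on a final window $(T-\theta_j,T)$.
The time $\max\ens{\tau^1,\tau^2}$ is the first at which these two windows are disjoint for every $j$.
Both bounds on $\Tinf$ come from this observation.

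\begin{remark}
Several ideas are borrowed.
Coron and Nguyen \cite{CN19} already reduce the control problem to a Fredholm equation after backstepping.
The final condition is written as an integral equation for $y_-(\cdot,0)$ in \cite{HO21b,HO25}, and the use of the Titchmarsh theorem is due to \cite{HO21b}.
The triangular changes of unknown come from \cite{HO21a,HO22}, and the separation of the first $m-1$ components from \cite{HOX26}.
Our Schur complement is an algebraic substitute for the second Volterra transformation of \cite[Section 6]{HO22}.
Lemma \ref{lem chain} is a known principle, credited where it is stated.
The contribution of this article is to carry out the elimination on the convolution equations, so that the whole theorem can be read off a single operator.
\end{remark}

Since the kernel is arbitrary, one may compute with the most convenient one.
Here is an illustration, in which $\ell_1[f] \in [0,1]$ is the largest $\ell$ such that $f=0$ on $(0,\ell)$.

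\begin{example}\label{ex}
Let $m=p=2$, let $\Lambda$ be constant, and let
$$
Q=\begin{pmatrix} 1 & 0 \\ 0 & 0 \end{pmatrix},
\qquad
M=\left(\begin{array}{cc|cc}
0 & 0 & 0 & 0 \\
0 & 0 & 0 & 0 \\
\hline
m_{31} & m_{32} & 0 & 0 \\
m_{41} & 0 & 0 & 0
\end{array}\right),
$$
with $m_{31},m_{32},m_{41} \in L^\infty(0,1)$.
Then
$$
\Tinf=\max\ens{T_3+T_1, \quad T_2, \quad T_4+T_2-(T_4+T_1)\ell_1[m_{41}]-(T_3+T_2)\ell_1[m_{32}]}.
$$
\end{example}

\paragraph{Organization of the paper.}
Section \ref{sect back} collects the tools.
In Section \ref{sect conv} we derive the convolution equations, define the intervals and solve the final condition.
Theorem \ref{main thm} is proved in Section \ref{sect proof}, and Section \ref{sect ex} contains the computation for Example \ref{ex}.

\paragraph{Notations.}
We write $A_i$ for the $i$-th row of a matrix $A$, and $a_{ij}$ for its entries.
Equalities between functions hold almost everywhere.
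For a function $f$ on $(0,a)$, we let $\ell_a[f]$ be the largest $\ell \in [0,a]$ such that $f=0$ on $(0,\ell)$.
Once $T$ is fixed, $\check v(s)=v(T-s)$, $0<s<T$, denotes the time reversal of $v$.

\section{Background results}\label{sect back}

\subsection{Equivalent system by the backstepping method}

Put $D(x)=\diag\big(e^{-\int_0^x m_{ii}(\xi)/\lambda_i(\xi)\,d\xi}\big)_{1 \leq i \leq n}$ and $M^0=(DM+\Lambda D')D^{-1}$.
The kernel equations, posed on the triangle $0<\xi<x<1$, are
\begin{equation}\label{kern}
\begin{dcases}
\Lambda(x)\px{K}(x,\xi)+\pxi{K}(x,\xi)\Lambda(\xi)+K(x,\xi)\left(\Lambda'(\xi)+M^0(\xi)\right)=0, \\
\Lambda(x)K(x,x)-K(x,x)\Lambda(x)=M^0(x).
\end{dcases}
\end{equation}
By a solution we mean a bounded $n \times n$ solution along the characteristics; it has a bounded trace $K(\cdot,0)$.
The next statement is the standard backstepping theorem of \cite{HDMVK16,HVDMK19}; see \cite[Section 3]{HO22} for the present setting.

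\begin{theorem}\label{thm back}
Equations \eqref{kern} have solutions.
Let $K$ be any of them and set
\begin{equation}\label{def G}
G(x)=-K(x,0)\Lambda(0)\begin{pmatrix} \Id_m \\ Q \end{pmatrix}.
\end{equation}
Then, for each $T>0$, system \eqref{syst} is null controllable in time $T$ if and only if the following system is:
\begin{equation}\label{syst G}
\begin{dcases}
\pt{y}(t,x)+\Lambda(x) \px{y}(t,x)=G(x) y_-(t,0), \\
y_-(t,1)=u(t), \quad y_+(t,0)=Qy_-(t,0), \\
y(0,x)=y^0(x).
\end{dcases}
\end{equation}
\end{theorem}

System \eqref{syst G} is well-posed in the same sense as \eqref{syst}, again by \cite[Theorem 2.2]{HO22}.
We work with it from now on, and the proof uses nothing about $G$ except that $G \in L^\infty(0,1)^{n \times m}$.
We denote by $N_T \subset L^2(0,1)^n$ the subspace of the initial states of \eqref{syst G} that are null controllable in time $T$.

\subsection{Volterra convolutions}

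By a Volterra matrix we mean an expression $A=P\delta+F$, where $\delta$ is the Dirac mass at $0$, $P$ is a constant matrix, and $F$ is a locally bounded measurable matrix function on $[0,+\infty)$.
It acts on functions by
$$
(A*h)(s)=Ph(s)+\int_0^s F(s-\sigma)h(\sigma)\,d\sigma.
$$
We call $P$ the constant part of $A$.
Volterra matrices are multiplied by convolution, and the constant part of a product is the product of the constant parts.
We use three elementary facts, valid for every $a>0$.
\begin{enumerate}[label=(V\arabic*)]
\item\label{V1}
The values of $A*h$ on $(0,a)$ depend only on the values of $A$ and $h$ on $[0,a)$.

\item\label{V2}
If $P$ is invertible, then $A$ has an inverse $A^{-1}$, a Volterra matrix with constant part $P^{-1}$.
Indeed, the Neumann series converges locally uniformly, because the $k$-th convolution power of a function bounded by $c$ is bounded by $c^k s^{k-1}/(k-1)!$.
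In this case $A*h=0$ on $(0,a)$ if and only if $h=0$ on $(0,a)$.

\item\label{V3}
The operator $h \mapsto F*h$ is Hilbert--Schmidt, hence compact, on $L^2(0,a)$.
\end{enumerate}

We also need the Titchmarsh convolution theorem \cite{Tit}.

\begin{theorem}\label{thm Tit}
For scalar functions $f,h \in L^1(0,a)$ we have $\ell_a[f*h]=\min\ens{a, \, \ell_a[f]+\ell_a[h]}$.
In particular, $f*h=0$ on $(0,a)$ if and only if $h=0$ on $(0,a-\ell_a[f])$.
\end{theorem}

\subsection{Subspaces of finite codimension}

\begin{lemma}\label{lem Fred}
Let $\Psi_1,\Psi_2:X \to Y$ be bounded operators between Hilbert spaces, with $\Psi_1-\Psi_2$ compact.
If $\Psi_1$ is onto, then the range of $\Psi_2$ has finite codimension.
\end{lemma}

\begin{proof}
Let $E$ be a bounded right inverse of $\Psi_1$.
The range of $\Psi_2$ contains that of $\Psi_2E=\Id-(\Psi_1-\Psi_2)E$, which has finite codimension by the Fredholm alternative.
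\end{proof}

The second lemma is a simple form of the principle behind the compactness-uniqueness method \cite{DO18,CN21,HO22}, and a consequence of the much more general \cite[Theorem 2.1]{Oli26}.
We prove it directly, by the dimension count familiar from Kalman's theory of discrete-time systems.

\begin{lemma}\label{lem chain}
Suppose that $N_{T^*}$ has finite codimension for some $T^*>0$, and that system \eqref{syst G} is null controllable in some time.
Then it is null controllable in every time $T>T^*$.
\end{lemma}

\begin{proof}
Let $\nu=\codim N_{T^*}$, $\varepsilon=(T-T^*)/(\nu+1)$ and $E_j=N_{T^*+j\varepsilon}$ for $j \geq 0$.
The sequence $(E_j)$ is nondecreasing and $\codim E_0=\nu$, so $E_i=E_{i+1}$ for some $i \leq \nu$.
As the system is autonomous, $E_{j+1}$ is the set of the states that can be steered into $E_j$ in time $\varepsilon$.
Hence $E_j=E_{j+1}$ implies $E_{j+1}=E_{j+2}$, and so $E_j=E_i$ for all $j \geq i$.
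But $E_j=L^2(0,1)^n$ for large $j$.
Therefore $N_T \supset E_i=L^2(0,1)^n$.
\end{proof}

\section{Reduction to convolution equations}\label{sect conv}

\subsection{The trace at $x=0$ as unknown}

We measure position by travel time.
For $1 \leq i \leq n$ and $0<s<T_i$, set
$$
w_i(t,s)=y_i(t,\phi_i^{-1}(s)), \qquad w_i^0(s)=y_i^0(\phi_i^{-1}(s)), \qquad \Gamma_i(s)=G_i(\phi_i^{-1}(s)),
$$
and extend the row $\Gamma_i$ by zero for $s>T_i$.
Let $\Gamma_-$ be the matrix with rows $\Gamma_1,\ldots,\Gamma_m$, and let $\Gamma_+$ be the one with rows $\Gamma_{m+1},\ldots,\Gamma_{m+p}$.

\begin{proposition}\label{prop trace}
Let $T \geq T_{m+1}$.
Then $y^0 \in N_T$ if and only if there is $v \in L^2(0,+\infty)^m$, vanishing on $(T,+\infty)$, such that
\begin{alignat}{3}
(v-\Gamma_-*v)_j &=w_j^0 &\quad& \text{on } (0,T_j), &\quad& 1 \leq j \leq m, \label{IC}\\
\left((Q\delta+\Gamma_+)*\check v\right)_k &=0 && \text{on } (0,T_{m+k}), && 1 \leq k \leq p. \label{FC}
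\end{alignat}
\end{proposition}

\begin{proof}
With $v=y_-(\cdot,0)$, the equations of \eqref{syst G} read
$$
\pt{w_j}-\ps{w_j}=\Gamma_j(s)v(t), \qquad \pt{w_{m+k}}+\ps{w_{m+k}}=\Gamma_{m+k}(s)v(t).
$$
Integrating along the characteristic that joins $(t,s)$ to the side $s=0$, we get
\begin{alignat}{2}
w_j(t,s) &=v_j(t+s)-\int_0^s \Gamma_j(s-\sigma)v(t+\sigma)\,d\sigma, &\quad& t \geq 0, \label{w-}\\
w_{m+k}(t,s) &=Q_kv(t-s)+\int_0^s \Gamma_{m+k}(s-\sigma)v(t-\sigma)\,d\sigma, && t \geq s. \label{w+}
\end{alignat}
Since $T \geq T_{m+k}$, formula \eqref{w+} shows that \eqref{FC} is the condition $y_+(T,\cdot)=0$.

Suppose that $u$ steers $y^0$ to zero in time $T$, and extend $u$ by zero.
Then $y$ vanishes for $t \geq T$, and so does $v$.
Condition \eqref{FC} holds, and \eqref{IC} is \eqref{w-} at $t=0$.

Conversely, let $v$ be as in the statement.
Define $w_1,\ldots,w_m$ by \eqref{w-}, and put $u_j=w_j(\cdot,T_j) \in L^2(0,T)$.
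These functions solve the first $m$ equations.
Their trace at $s=0$ is $v$, their initial values are the $w_j^0$ by \eqref{IC}, and they vanish at $t=T$ because $v$ vanishes after $T$.
We complete them by solving the last $p$ transport equations, whose sources and boundary values are now known.
This gives the solution of \eqref{syst G} with data $(y^0,u)$, and $y_+(T,\cdot)=0$ by \eqref{FC}.
\end{proof}

\subsection{Definition of the intervals}

Assume \eqref{hyp} and fix a factorization \eqref{LQU}.
Since $L$ and $U$ are triangular, the leading $(m-1)\times(m-1)$ block $J$ of $Q^c$ is the product of the leading blocks of $L$, $Q$ and $U$.
It is thus invertible, hence a permutation matrix, with its $1$'s at $(k,c_k)$, $1 \leq k \leq m-1$.
We can therefore write
\begin{equation}\label{blocks}
Q^c=\begin{pmatrix} J & 0 \\ 0 & e \end{pmatrix},
\qquad
L(Q\delta+\Gamma_+)U=Q^c\delta+L\Gamma_+U=\begin{pmatrix} A & b \\ C & d \end{pmatrix},
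\end{equation}
with blocks of matching sizes.
The rows of the lower blocks keep their numbers $k=m,\ldots,p$, so that $e_k=1$ if $k=r_m$ and $e_k=0$ otherwise.

The constant part of $A$ is $J$.
By \ref{V2} we may form the Schur complement
\begin{equation}\label{def S}
S=d-C*A^{-1}*b.
\end{equation}
This is a column with entries $S_m,\ldots,S_p$, and its constant part is $e$.
In particular, $S_k$ is an ordinary function for $k<r_m$.

\begin{definition}\label{def I}
For $m \leq k<r_m$, we set $I_{m+k}=\left(\phi_{m+k}^{-1}\big(\ell_{T_{m+k}}[S_k]\big),\,1\right)$.
Thus
$$T_{m+k}^{I_{m+k}}=T_{m+k}-\ell_{T_{m+k}}[S_k].$$
\end{definition}

\begin{remark}\label{rmk same}
In \cite{HOX26} the intervals are $(\ell_1[g^c_{m+k,m}],1)$, where
$$
G^c_{m+k}(x)=\sum_{i \leq k} l_{ki}\,G_{m+i}\big(\phi_{m+i}^{-1}(\phi_{m+k}(x))\big)U=(L\Gamma_+U)_k(\phi_{m+k}(x)).
$$
The kernel is chosen there so that, for each $k \geq m$, the first $m-1$ entries of $G^c_{m+k}$ vanish.
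For such a kernel the row $C_k$ vanishes on $(0,T_{m+k})$, so $S_k=d_k$ on that interval by \ref{V1}.
Hence $S_k \circ \phi_{m+k}=g^c_{m+k,m}$ for $m \leq k<r_m$, and Definition \ref{def I} gives the intervals of \cite{HOX26}.
\end{remark}

\subsection{Solution of the final condition}

As $(c_1,\ldots,c_{m-1})$ is a permutation of $(1,\ldots,m-1)$, we can define $\theta_1,\ldots,\theta_m \in [0,T_{m+1}]$ by
$$
\theta_{c_k}=T_{m+k} \quad (1 \leq k \leq m-1),
\qquad
\theta_m=\max\ens{\max_{m \leq k<r_m} T_{m+k}^{I_{m+k}}, \quad T_{m+r_m}}.
$$
We also introduce the $m \times m$ Volterra matrix
$$
R=\begin{pmatrix} J^{-1}A & J^{-1}b \\ 0 & \delta \end{pmatrix},
$$
whose constant part is $\Id_m$.

\begin{proposition}\label{prop Schur}
Assume \eqref{hyp}.
Let $T \geq T_{m+1}$, $v \in L^2(0,T)^m$ and $z=U^{-1}\check v$.
Then \eqref{FC} holds if and only if
$$
(R*z)_j=0 \quad \text{ on } (0,\theta_j), \quad 1 \leq j \leq m.
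$$
\end{proposition}

\begin{proof}
\begin{enumerate}
\item
The times $T_{m+k}$ decrease with $k$.
The property ``$f_k=0$ on $(0,T_{m+k})$ for all $k$'' is therefore preserved when $f$ is multiplied by a lower triangular matrix, such as $L$ or $L^{-1}$.
So we may replace $(Q\delta+\Gamma_+)*\check v$ in \eqref{FC} by $L(Q\delta+\Gamma_+)U*z$.
Write $z=(z',z_m)$ and $h=A*z'+b*z_m$.
By \eqref{blocks} and \eqref{def S},
$$
L(Q\delta+\Gamma_+)U*z=\begin{pmatrix} h \\ C*A^{-1}*h+S*z_m \end{pmatrix},
\qquad
R*z=\begin{pmatrix} J^{-1}h \\ z_m \end{pmatrix}.
$$

\item
The first $m-1$ conditions are $h_k=0$ on $(0,T_{m+k})$.
Since $h_k=(R*z)_{c_k}$, they are the conditions of the statement for $j \leq m-1$.
When they hold, the whole vector $h$ vanishes on $(0,T_{2m-1})$, and so does $C*A^{-1}*h$.
This interval contains $(0,T_{m+k})$ for every $k \geq m$, so the remaining conditions become
\begin{equation}\label{scalar}
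S_k*z_m=0 \quad \text{ on } (0,T_{m+k}), \quad m \leq k \leq p.
\end{equation}

\item
For $k<r_m$, Theorem \ref{thm Tit} shows that the $k$-th condition in \eqref{scalar} means $z_m=0$ on $(0,T_{m+k}^{I_{m+k}})$.
If $r_m \leq p$, then $S_{r_m}$ has constant part $1$, and by \ref{V2} the condition for $k=r_m$ means $z_m=0$ on $(0,T_{m+r_m})$.
This in turn implies the conditions for $k>r_m$, which concern shorter intervals.
Altogether, \eqref{scalar} holds if and only if $z_m=0$ on $(0,\theta_m)$.
\qedhere
\end{enumerate}
\end{proof}

\section{Proof of the main result}\label{sect proof}

\begin{proof}[Proof of Theorem \ref{main thm}]
By Theorem \ref{thm back} and the definition of the $\theta_j$, we must show that the minimal control time of system \eqref{syst G} is
$$
T^*=\max_{1 \leq j \leq m}\left(\theta_j+T_j\right)=\max\ens{\tau^1,\tau^2}.
$$
Note that $T^* \geq T_{m+1}+T_{c_1}>T_{m+1}$.

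\begin{enumerate}
\item
We first describe $N_T$ for $T \geq T_{m+1}$.
Consider the Hilbert spaces
$$
X_T=\ens{\eta \in L^2(0,+\infty)^m \ \middle|\ \eta_j=0 \text{ on } (T-\theta_j,+\infty), \ 1 \leq j \leq m},
\qquad
Y=\prod_{j=1}^m L^2(0,T_j),
$$
and let $\pi$ be the map that restricts the $j$-th component of a function to $(0,T_j)$, for each $j$.
For $\eta \in X_T$, define
$$
(V_T\eta)(t)=
\begin{dcases}
U\,(R^{-1}*\check\eta)(T-t) & \text{if } t<T, \\
0 & \text{if } t>T,
\end{dcases}
\qquad
\Psi_T\eta=\pi\left(V_T\eta-\Gamma_-*V_T\eta\right).
$$
By Proposition \ref{prop Schur}, the $L^2$ functions that vanish after $T$ and satisfy \eqref{FC} are exactly the $V_T\eta$ with $\eta \in X_T$.
Proposition \ref{prop trace} then says that $y^0 \in N_T$ if and only if $(w_1^0,\ldots,w_m^0)$ lies in the range of the bounded operator $\Psi_T:X_T \to Y$.
As $y^0 \mapsto (w_1^0,\ldots,w_m^0)$ maps $L^2(0,1)^n$ onto $Y$, we obtain
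\begin{equation}\label{codim}
\codim N_T=\codim \range \Psi_T.
\end{equation}

\item
The constant part of $R^{-1}$ is $\Id_m$.
By \ref{V3}, $\Psi_T$ thus differs by a compact operator from
$$
\Psi_T^0:X_T \to Y, \qquad \Psi_T^0\eta=\pi(U\eta).
$$
Since $U$ is upper triangular and $T_1<\cdots<T_m$, the formula $(Uf)_j=\sum_{i \geq j} u_{ji}f_i|_{(0,T_j)}$ defines an automorphism of $Y$, and $\pi(U\eta)=U\pi\eta$.
The range of $\Psi_T^0$ has therefore the same codimension as
$$
\pi X_T=\ens{f \in Y \ \middle|\ f_j=0 \text{ on } (T-\theta_j,T_j) \text{ whenever } T-\theta_j<T_j}.
$$
Consequently, $\Psi_T^0$ is onto if $T \geq T^*$, and its range has infinite codimension if $T<T^*$.

\item
We prove the lower bound.
Let $T_{m+1} \leq T<T^*$.
If the system were null controllable in time $T$, then $\Psi_T$ would be onto by \eqref{codim}.
By Lemma \ref{lem Fred} the range of $\Psi_T^0$ would have finite codimension, contrary to Step 2.
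Null controllability thus fails for these $T$, and hence for all smaller times too.
So $\Tinf \geq T^*$.

\item
We prove the upper bound.
The operator $\Psi_{T^*}^0$ is onto, so $N_{T^*}$ has finite codimension by Lemma \ref{lem Fred} and \eqref{codim}.
In view of Lemma \ref{lem chain}, it only remains to check null controllability in one large time, say Russell's time $T=T_m+T_{m+1}$.
Given $y^0$, extend $w_1^0,\ldots,w_m^0$ by zero to get $f \in L^2(0,T_m)^m$.
Take $v=(\Id_m\delta-\Gamma_-)^{-1}*f$ on $(0,T_m)$ and $v=0$ afterwards.
Then \eqref{IC} holds, and \eqref{FC} holds because $\check v=0$ on $(0,T_{m+1})$.
Hence $y^0 \in N_T$ by Proposition \ref{prop trace}.
Lemma \ref{lem chain} now gives $\Tinf \leq T^*$.
\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Step 4 shows that, at the critical time $\Tinf$, the null controllable states of \eqref{syst G} form a subspace of finite codimension.
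The argument does not decide whether this codimension is zero.
\end{remark}

\section{Example}\label{sect ex}

We return to Example \ref{ex}, where $T_i=1/|\lambda_i|$ and $M^0=M$.
Define $K$ by
$$
k_{ij}(x,\xi)=\frac{1}{\lambda_i-\lambda_j}\,m_{ij}\left(\frac{\lambda_i\xi-\lambda_jx}{\lambda_i-\lambda_j}\right),
\qquad i \in \ens{3,4}, \quad j \in \ens{1,2},
$$
all its other entries being zero.
Then $KM=0$, and $K$ solves \eqref{kern}.
By \eqref{def G}, the entries of $\Gamma_+$ are
$$
\gamma_{ij}(s)=\frac{T_i}{T_i+T_j}\,m_{ij}\left(\frac{s}{T_i+T_j}\right), \qquad 0<s<T_i.
$$

Here $Q=Q^c$, $c_1=1$ and $\rank Q=1$, and we take $L=U=\Id_2$.
Since $\gamma_{42}=0$, the Schur complement \eqref{def S} is
$$
S_2=-(\delta+\gamma_{31})^{-1}*\gamma_{41}*\gamma_{32}.
$$
By \ref{V2} and Theorem \ref{thm Tit},
$$
\ell_{T_4}[S_2]=\ell_{T_4}[\gamma_{41}*\gamma_{32}]=\min\ens{T_4, \quad (T_4+T_1)\ell_1[m_{41}]+(T_3+T_2)\ell_1[m_{32}]}.
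$$
Theorem \ref{main thm} gives $\Tinf=\max\ens{T_3+T_1, \ T_4-\ell_{T_4}[S_2]+T_2}$, which is the formula of Example \ref{ex}.

\end{document}
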